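\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\rk}{\operatorname{rk}}
\newenvironment{pf}{\par\noindent{\it Proof.}}{\hfill$\square$\par\medskip}

\title{\bf The Order of an Arc:\\ Which Changes of Weight Can Affect Agreement\\ over a Persistent Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study continuous-time belief averaging on finite directed networks with nonnegative, locally integrable weights and no balance condition. Arcs with integrable weights are known to be irrelevant to agreement. We determine how much each of the other, persistent, arcs can matter. Every arc of a rooted persistent graph is either free, meaning that only its persistence matters, or has an integer order $\kappa$ given by an explicit formula. Suppose the weight $w$ of an arc of order $\kappa\ge1$ is replaced by $w'$. Agreement is unaffected, in every network with that persistent graph and on whatever set of times the replacement is made, if and only if
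$\int_0^\infty (w+w')\exp(-c\,|\log(w/w')|^{-1/\kappa})\,dt<\infty$
for some $c>0$. For order zero, the ratio must be bounded above and below outside a set of finite total weight. The order depends on the position of the arc. On a bidirectional line of $n\geq3$ agents, the arc by which $i$ listens to $i+1$ has order $\min\{2i-2,\,2(n-i)-1\}$.
\end{abstract}

{\bf Keywords:} Consensus, Persistent Graphs, Perturbation Theory, Inhomogeneous Markov Chains

\section{Introduction}

Repeated averaging is the basic model of how a group forms a common opinion \cite{degroot}, and it also underlies many coordination protocols \cite{jad,mor}. When the influence weights change with time, one would like to know which of their features decide whether the beliefs merge.

Shi and Johansson \cite{sj} asked which arcs are responsible for agreement. They called an arc persistent if its weight has infinite integral. They proved that, when the persistent weights are comparable to one another at all times, continuous-time agreement holds exactly when the persistent arcs form a rooted graph. Hendrickx and Tsitsiklis \cite{ht} obtained a similar conclusion under cut-balance. Later work allows slowly growing imbalance \cite{mg}, balance over time windows \cite{xia}, more general classes of chains \cite{bm}, delays \cite{pc} and decaying excitation \cite{ccp}.

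Without such assumptions, the persistent graph does not decide agreement. The general principle that remains is that integrable changes of the weights have no effect \cite{tn}. This disposes of the non-persistent arcs but says little about the others. It does not tell us whether a persistent weight may be doubled or replaced by an asymptotically equivalent one, or whether some arcs are more delicate than others. The perturbation theory for entrywise relative errors \cite{oc} concerns time-invariant chains.

This paper answers these questions for every arc of every rooted persistent graph. Apart from the free arcs, for which only persistence matters, each arc $e$ has an order $\kappa(e)\in\{0,\dots,n-2\}$ that can be read from the graph. One integral test, depending only on $\kappa(e)$, is necessary and sufficient for two weight functions to be interchangeable on $e$ in all networks with that persistent graph. For bounded weights, the logarithm of the weight of $e$ may thus be changed by $O((\log t)^{-\kappa(e)})$, and the exponent is best possible. The test describes the worst case over a persistent graph. It is not a criterion for agreement of one given network.

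The closest earlier work comes from complexity theory. Brody and Verbin \cite{bv} and Steinberger \cite{st} showed that the smallest bias of a coin that a machine with $N$ states can detect in $T$ tosses is of order $(\log T)^{2-N}$; see also \cite{cgr}. We take two ideas from this work: random restrictions, and amplification by alternating AND and OR gates, which is older \cite{val}. Those results concern a fixed horizon and a uniform bound on the bias, and they depend only on the number of states. Our main new tool is an adaptive restriction applied alternately forward and backward in time. It detects the position of an arc in the graph, and it handles errors of arbitrary varying size without loss.

Section 2 gives the model and defines the order. Section 3 states the main theorem and proves necessity. Section 4 proves a bound on pivotal interactions and deduces sufficiency. Sections 5 and 6 contain comparisons and conclusions.

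\section{Problem Definition}

Agents $1,\dots,n$ hold real beliefs that evolve by
\begin{equation}\label{model}
\dot x_i(t)=\sum_{j\ne i}W_{ij}(t)\big[x_j(t)-x_i(t)\big].
\end{equation}
A {\it network} is a family $W$ of nonnegative, locally integrable weights $W_{ij}$ on $[0,\infty)$. Solutions are taken in the sense of Carath\'eodory. The function $W_{ij}$ is the weight of the arc $(j,i)$, along which $i$ {\it listens to} $j$.

\begin{defn}
A network {\it agrees} if $\max_ix_i(t)-\min_ix_i(t)\to0$ for all initial times and beliefs. Its {\it persistent graph} consists of the arcs whose weights have infinite integral.
\end{defn}

A digraph is {\it rooted} if some node has a directed path to every other. A network can agree only if its persistent graph is rooted \cite{sj}. We therefore fix a rooted digraph $\G$.

\begin{defn}
Nonnegative, locally integrable functions $w,w'$ are {\it interchangeable} on an arc $e$ of $\G$ if the following holds. Whenever two networks with persistent graph $\G$ coincide, except that on some measurable set of times $e$ has weight $w(t)$ in one and $w'(t)$ in the other, either both agree or neither does.
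\end{defn}

Exactly one strongly connected component of $\G$, the {\it root component}, listens to no other. The remaining components are {\it followers}. A {\it port} of a component is a node of it that listens, in $\G$, to a node outside it.

Let $e=(v,u)$ be an arc of $\G$, so that $u$ listens to $v$. Let $C$ be the component of $u$, let $m=|C|$, and let $\Gamma$ be the simple undirected graph obtained from the arcs inside $C$. Put
\[
N=m\ \text{ for the root component},\qquad N=m+1\ \text{ for a follower}.
\]
For $z\in\{u,v\}$, write $\bar z$ for the other end of $e$. If $v\in C$, we say that $z$ {\it heads a tail} when $\Gamma$ contains a path $p_1,\dots,p_L$ with
\[
\deg p_1=1,\qquad \deg p_i=2\ \ (1<i<L),\qquad \deg p_L\ne2,\qquad p_a=z,\quad p_{a+1}=\bar z
\]
for some $a$. Then either $L=m$ and $\Gamma$ is this path, or $L\le m-2$. Define
\[
\lambda_z=\begin{cases}2a-2,&z=u,\\ 2a-1,&z=v,\end{cases}
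\qquad
\sigma_z=\begin{cases}N-L-1,&L<m,\\ 1,&L=m\text{ and $C$ has a port other than }p_m,\\ 0,&\text{otherwise.}\end{cases}
\]

\begin{defn}\label{order}
The arc $e$ is {\it free} if $N\le2$. Otherwise its {\it order} $\kappa(e)$ is $0$ if $v\notin C$, and
\[
\kappa(e)=\min\big(\{N-2\}\cup\{\lambda_z+\sigma_z:\ z\text{ heads a tail}\}\big)\qquad\text{if }v\in C.
\]
\end{defn}

For example, with $n\ge3$, every arc of a directed cycle has order $n-2$. In a bidirectional star, the center listens with order $n-2$ and the leaves with order $n-3$. On a bidirectional line, $i$ listens to $i+1$ with order $\min\{2i-2,2(n-i)-1\}$.

\section{Interchangeable Weights}

Let $\rho=|\log(w/w')|$, with $\rho=0$ where both functions vanish and $\rho=\infty$ where exactly one does. For $y\in[0,\infty]$ put
\[
g_\kappa(y)=\exp(-y^{-1/\kappa})\quad(\kappa\ge1),\qquad g_0(y)=\mathbf 1\{y>1\},
\]
with $g_\kappa(0)=0$ and $g_\kappa(\infty)=1$.

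\begin{thm}\label{main}
Let $e$ be an arc of a rooted digraph $\G$, and let $w,w'$ be nonnegative and locally integrable. If $e$ is free, they are interchangeable on $e$. Otherwise they are interchangeable on $e$ if and only if
\begin{equation}\label{test}
\int_0^\infty\big(w(t)+w'(t)\big)\,g_{\kappa(e)}\big(\rho(t)/c\big)\,dt<\infty\qquad\text{for some }c>0.
\end{equation}
When they are not interchangeable, this is witnessed by two networks whose weights are at most $\max\{1,w,w'\}$.
\end{thm}

\begin{cor}\label{bounded}
(a) Let $W,W'$ have persistent graph $\G$, and let $W$ be bounded. If
$|\log(W'_e/W_e)|=O((\log t)^{-\kappa(e)})$ on every arc $e$ of $\G$ that is not free, then both networks agree or neither does.

(b) Let $\kappa(e)\ge1$, and let $\delta(t)>0$ be nonincreasing and not $O((\log t)^{-\kappa(e)})$. There are bounded networks $W,W'$ with persistent graph $\G$, differing only on $e$ and with $|\log(W'_e/W_e)|\le\delta$, of which exactly one agrees.
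\end{cor}
\begin{pf}
In (a), for large $c$ the integrand of (\ref{test}) is $O(t^{-2})$. Change the arcs one at a time, using Lemma \ref{close} below for arcs outside $\G$. In (b), take $w=1$ and $w'=\ee^{-\delta}$. If (\ref{test}) held, monotonicity would give $g_{\kappa(e)}(\delta(t)/c)=O(1/t)$, contrary to the assumption on $\delta$.
\end{pf}

\begin{remark}
For $w'=0$, condition (\ref{test}) says that $w$ is integrable, whatever the order. The distinction between persistent and vanishing arcs in \cite{sj} is this case of the test.
\end{remark}

From now on $\kappa=\kappa(e)$, and $K$ denotes constants depending only on $\G$.

\subsection{Preliminaries}

Let $\Phi(t,s)$ be the transition matrix of (\ref{model}). We use its standard graphical representation \cite{lig}. Give each arc $(j,i)$ an independent Poisson process of intensity $W_{ij}$. A {\it walker} runs backward from time $t$ to time $s$. At each point of this process it undergoes the {\it collapse} $[i\to j]$, the map that sends $i$ to $j$ and fixes all other nodes. Then $\Phi_{ij}(t,s)$ is the probability that a walker starting at $i$ ends at $j$.

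Let $\tau(P)$ be the largest total variation distance between two rows of a stochastic matrix $P$. This coefficient is submultiplicative \cite{sen}. A network agrees if and only if $\tau(\Phi(t,s))\to0$ for every $s$. Equivalently, for every large $s$ there is a $t>s$ with $\tau(\Phi(t,s))\le1/2$.

\begin{lem}\label{close}
Suppose corresponding rows of $\Phi(t,s)$ and $\Phi'(t,s)$ are within total variation distance $1/8$ for all large $s$ and all $t\ge s$. Then both networks agree or neither does. In particular this holds if $W-W'$ is integrable.
\end{lem}
\begin{pf}
We have $|\tau(\Phi)-\tau(\Phi')|\le1/4$, so the preceding criteria apply. By variation of constants, the distance between corresponding rows is at most $\sum_{i,j}\int_s^\infty|W_{ij}-W'_{ij}|$.
\end{pf}

The {\it reduced network} of a component $C$ keeps the arcs of $\G$ whose listener is in $C$. For a follower, all nodes outside $C$ are replaced by a single node $*$ that listens to nobody; parallel arcs are kept. The resulting node set $\Omega$ has $N$ elements. If $v\notin C$, we write $v=*$.

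\begin{lem}\label{reduce}
A network with persistent graph $\G$ agrees if and only if all its reduced networks agree.
\end{lem}
\begin{pf}
By Lemma \ref{close} we may delete the arcs outside $\G$. Then a walker never leaves the root component and never returns to a component it has left.

Suppose the network agrees. So does its root component. For a follower $C$, comparison with a walker from the root shows that the probability of staying in $C$ from $t$ down to $s$ tends to zero. This is agreement of the reduced network.

Conversely, given $s$ and $\eta>0$, choose $s=t_0<\dots<t_n$ so that every reduced network has $\tau\le\eta$ on every $[t_k,t_{k+1}]$. In each such interval, a walker in a follower leaves it with probability at least $1-\eta$. A walker starting at time $t_n$ is therefore in the root component at time $t_1$ with probability at least $1-(n-1)\eta$. Hence $\tau(\Phi(t_n,s))\le2n\eta$.
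\end{pf}

A two-node network with a persistent arc always agrees. This proves Theorem \ref{main} for free arcs. From now on $N\ge3$, and we work in the reduced network of $C$.

\subsection{Necessity}

A {\it word} is a finite sequence of collapses along arcs of the reduced network, applied from left to right. We use the following lemma of Nehaniv and Rhodes \cite[Lemma 4]{hnp}: if an arc lies on a directed cycle, the collapse in the opposite direction is a product of collapses along that cycle. Thus both collapses along any edge of $\Gamma$ are realized by words, and we may slide tokens to empty neighboring nodes of $\Gamma$.

In a connected graph that is not a path, two tokens can be slid to any ordered pair of distinct nodes without meeting. Indeed, they can be brought to any two nodes in some order, and they can be exchanged around a cycle or at a node of degree at least three. This is the simplest case of pebble motion \cite{kms}.

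A {\it ladder of length} $q$ consists of distinct nodes $y_0=u$, $y_1=v$, $y_2,\dots,y_q$ of $\Omega$ and words $\pi_1,\dots,\pi_{q-1}$ such that
\[
\pi_k(u)=y_{k+1},\qquad \pi_k(y_k)=u,\qquad \pi_k(y_j)=y_j\quad(j>k).
\]

\begin{lem}\label{ladder}
If $\kappa\ge1$, there is a ladder of length $\kappa+1$, ending at $*$ when $C$ is a follower.
\end{lem}
\begin{pf}
Suppose a ladder of length $k$ lies in a connected set $S\subset C$, and its words fix all nodes outside $S$. Let $x\in S$ and $y\notin S$ be neighbors in $\Gamma$, or let $x$ be a port and $y=*$. Suppose tokens at $u$ and $y_k$ can be slid within $S$ so that the first reaches $x$. Then we can append $y_{k+1}=y$. The word $\pi_k$ performs these slides, applies $[x\to y]$, and carries the second token to $u$ within $S$.

Start with $S=\{u,v\}$. Append nodes of $C$, adding each to $S$, as long as there is a choice with $x\ne y_k$ or with $\Gamma[S]$ not a path. The slides exist in both cases, since $S\setminus\{y_k\}$ is connected and contains $u$. If we reach $S=C$, the length is $m-1$.

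Otherwise we stop when $\Gamma[S]$ is a path and only $y_k$ has neighbors in $C\setminus S$. The nodes were added at alternate ends, so the path reads
\begin{equation}\label{alt}
\dots,y_4,\ y_2,\ u,\ y_1,\ y_3,\dots
\end{equation}
Hence $S=\{p_1,\dots,p_{k+1}\}$ for a tail, with $y_k=p_{k+1}$. The head is $z=u$ if $k$ is odd and $z=v$ if $k$ is even. In both cases $k=\lambda_z+1$.

If $L=m$, stop here. If $L<m$, then $p_L$ has two neighbors $y,y'$ off the path. Enlarge $S$ to $\{p_1,\dots,p_L,y'\}$. The second token can go to $y'$ and the first to $p_L$, so we can append $y$. Now $\Gamma[S]$ has a node of degree three, and the other $m-L-2$ nodes can all be appended. The length is then $\lambda_z+m-L$.

By Definition \ref{order}, in every case the length is at least $\kappa+1$ for the root component and at least $\kappa$ for a follower. Truncate the ladder to that length.

For a follower it remains to append $*$, taking $S=C$. This is possible if $\Gamma$ is not a path. If $\Gamma$ is a path, then $\lambda_u+\lambda_v=2m-3$, so $\kappa=\lambda_z+\sigma_z$ for some $z$. Number the path as for this $z$. If $\sigma_z=1$, then by (\ref{alt}) the node $y_\kappa$ lies on the $p_m$ side of $u$, and there is a port other than $p_m$. If $\sigma_z=0$, then $y_\kappa$ lies on the $p_1$ side, and $p_m$ is a port. In both cases, slide the second token to its end of the path and the first to the port.
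\end{pf}

A {\it trial of strength} $\alpha$ acts as $[u\to v]$ with probability $1-\ee^{-\alpha}$, and otherwise does nothing. Trials are independent.

\begin{lem}\label{amp}
There is a node $o\ne u$ with the following property. For all integers $\ell\ge M\ge2$, there is a sequence of at most $K\ee^{3n\ell}$ collapses and trials, containing a collapse along every arc of the reduced network, that separates two cases:
\begin{center}
all trials have strength $1$;\qquad all trials have strength at most $\exp(-M\ell^{-\kappa})$.
\end{center}
In one case, every node is sent to $o$ with probability at least $1-1/\ee$. In the other, $o$ is fixed, and $u$ is fixed with probability at least $1-2\exp(-2^{-\kappa}M)$. Which case is which depends only on $\kappa$.
\end{lem}
\begin{pf}
We first construct a sequence that fixes $o$ and has the stated effect on $u$. For a follower, we always take $o=*$.

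Let $\kappa=0$. If $v=*$ or $C$ is the root component, take $o=v$ and a single trial. Otherwise $\Gamma$ is a path with $u=p_1$ whose only port is $p_m$. Follow the trial by a word that carries $v$ along the path to $*$.

Let $\kappa\ge1$. Take the ladder of Lemma \ref{ladder} and put $o=y_{\kappa+1}$. Let $B_1$ consist of $\ell$ trials, and let $B_{k+1}$ consist of $m_k$ repetitions of $B_k\pi_k$, with $m_k$ chosen below. Then $B_k$ sends $u$ to $u$ or $y_k$, and it fixes $y_j$ for $j\geq k$. The probability that it fixes $u$ is monotone in every strength, in a direction determined by the parity of $k$. It therefore suffices to compare the constant strengths $1$ and $\ee^{-\epsilon}$, where $\epsilon=M\ell^{-\kappa}$.

Write the two probabilities of fixing $u$ as $\ee^{-H_k}$ and $\ee^{-H'_k}$. With $\varphi(H)=-\log(1-\ee^{-H})$,
\[
H_1=\ell,\qquad H'_1=\ell\ee^{-\epsilon},\qquad H_{k+1}=m_k\varphi(H_k),\qquad H'_{k+1}=m_k\varphi(H'_k).
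\]
For $k<\kappa$, take $m_k=\lceil\ell/\varphi(H_k)\rceil$. Then $\ell\le H_{k+1}\le\ell+1$, and $m_k\le\ee^{3\ell}$ because $\varphi(H)\ge\ee^{-H}$.

Put $\Delta_k=|H_k-H'_k|$. The function $\ee^H\varphi(H)$ is decreasing, so $H_{k+1}$ and $H'_{k+1}$ differ by a factor of at least $\ee^{\Delta_k}$. Consequently
\[
\Delta_1\ge\tfrac\ell2\min\{\epsilon,1\},\qquad
\Delta_{k+1}\ge\ell(1-\ee^{-\Delta_k})\ge\tfrac\ell2\min\{\Delta_k,1\}\quad(k<\kappa).
\]
Thus $\Delta_\kappa\ge\min\{\epsilon(\ell/2)^\kappa,\ell/2\}\ge2^{-\kappa}M$. Take $m_\kappa=\lceil\exp\min\{H_\kappa,H'_\kappa\}\rceil\le\ee^{3\ell}$. The probability that $B_{\kappa+1}$ sends $u$ to $o$ is then at least $1-1/\ee$ in one case and at most $2\ee^{-\Delta_\kappa}$ in the other.

Finally, put two words in front, both fixing $u$ and $o$. The first moves all other nodes into $\{u,o\}$ along shortest paths. The second uses every arc. For a given arc, slide the tokens at $u,o$ so as to vacate its listener, apply its collapse, and undo the slides. This is possible because $N\ge3$, so $C$ has an unoccupied node.
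\end{pf}

We now prove necessity in Theorem \ref{main}. Suppose (\ref{test}) fails. The integrand is monotone in $c$. After exchanging $w$ and $w'$ if needed, the measure $d\nu=w\,\mathbf 1\{w>w'\}\,dt$ therefore satisfies $\int g_\kappa(\rho/c)\,d\nu=\infty$ for all $c$.

For any $s\ge0$, $\beta>0$ and integer $M\ge2$, there is an integer $\ell\ge M$ with
\begin{equation}\label{mass}
\nu\{t\ge s:\ \rho(t)\ge M\ell^{-\kappa}\}>\ee^{\beta\ell}.
\end{equation}
For $\kappa=0$, the left side is infinite. For $\kappa\ge1$, take $c=M(\beta+1)^\kappa$. If (\ref{mass}) failed for all $\ell\ge M$, we would have
\[
\int_s^\infty g_\kappa(\rho/c)\,d\nu\le \ee^{\beta M}+\sum_{\ell\ge M}\ee^{\beta(\ell+1)}\ee^{-(\beta+1)\ell}<\infty.
\]

Let $\Lambda$ be the length of the sequence in Lemma \ref{amp}. Fix $\beta$, depending only on $\G$, so that always $\Lambda(\Lambda+M)\le\ee^{\beta\ell}$. Cut a bounded part of the set in (\ref{mass}), intersected with $\{w>w'\}$, into consecutive pieces. Assign them to the terms of the sequence in reverse order, as follows.
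\begin{itemize}
\item A trial receives a piece of $\nu$-mass $1$. On it, $e$ has weight $w$ in $W$ and $w'$ in $W'$.
\item A collapse receives a piece of $\nu$-mass $\Lambda+M$. On it, the corresponding arc has weight $w$ in both networks.
\end{itemize}
All other weights in the reduced network are zero. With probability at least $1-\ee^{-M}$, every collapse piece contains a Poisson point. Up to this error, the two networks realize the two cases of Lemma \ref{amp}.

Place such blocks one after another, with $M$ increasing fast enough that
$2\exp(-2^{-\kappa}M)+\ee^{-M}\le2^{-k-2}$ in block $k\ge1$. Each arc has integral at least $1$ in every block, so it is persistent in both networks. In one network, every block has a column with all entries at least $1/2$, so that network agrees. In the other, $\Phi_{uu}(t,0)\ge3/4$ and $\Phi_{oo}(t,0)\ge3/4$ at the end of every block, so it does not.

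Give weight $1$ to the remaining arcs of $\G$. The other reduced networks are then constant and rooted, so they agree. Lemma \ref{reduce} completes the proof of necessity and of the last assertion of Theorem \ref{main}.

\section{Pivotal Interactions}

A {\it program} consists of a starting node in $\Omega$, a coloring $F:\Omega\to\{0,1\}$, and a finite sequence of {\it coins} and collapses along arcs of the reduced network. The coins are numbered $t=1,\dots,T$ and have independent fair bits $b_t$. A coin acts as $[u\to v]$ if its bit is $1$, and as the identity otherwise. The walker follows the sequence from the starting node.

Let $\chi_t(x)$ be the color of the final position of a token placed at $x$ just after coin $t$. Coin $t$ is {\it pivotal} if the walker is at $u$ just before it and $\chi_t(u)\ne\chi_t(v)$.

\begin{thm}\label{piv}
Suppose $e$ is not free. For every program and all numbers $\ell_1,\dots,\ell_T\ge1$,
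\[
\E\sum_{t\ \mathrm{pivotal}}\ell_t^{-\kappa(e)}\le K(1+\Sigma),\qquad\text{where }\ \Sigma=\sum_{t=1}^T\ee^{-\ell_t}.
\]
\end{thm}

The proof repeatedly fixes most of the bits. Each round costs one factor $\ell_t$ and simplifies the surroundings of the coins that remain.

\subsection{Preliminaries}

The restriction is stated abstractly so that it can be used in both directions of time. Let $b$ be uniform on $\{0,1\}^T$. Suppose each integer interval $[s,t)$ has a {\it rank} $\rk[s,t)\in\{1,\dots,N\}$ that depends only on the bits in it. Empty intervals have rank $N$, and enlarging an interval does not increase its rank. For $t\le T$, suppose also that $[s,t)$ is {\it loaded} or not, depending only on its bits, and that:
\begin{itemize}
\item[(L1)] $[t,t)$ is loaded.
\item[(L2)] If $[s,t)$ is loaded and $\rk[s',t)\ge\rk[s,t)$, then $[s',t)$ is loaded.
\item[(L3)] If $[s,t)$ is loaded and $b_t=1$, then $\rk[s,t+1)<\rk[s,t)$.
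\end{itemize}
In a subcube of $\{0,1\}^T$, call the coordinates that are not fixed {\it live}.

\begin{lem}\label{thin}
Let $\ell_t\ge1$ be given. There are a set of exceptional pairs $(b,t)$ and a random partition of the cube into subcubes with the following properties, where $K$ depends only on $N$.

(a) The expected number of $t$ with $(b,t)$ exceptional is at most $K(1+\Sigma)$.

(b) Let $(b,t)$ be non-exceptional. With probability at least $1/(K\ell_t)$, in the subcube containing $b$ the coordinate $t$ is live and some unloaded interval $[s,t)$ is entirely fixed.
\end{lem}
\begin{pf}
Let $\mathcal H_s=\{t\geq s:[s,t)\text{ is loaded}\}$. Whether $t\in\mathcal H_s$ is decided by the bits before $t$. By (L3), fewer than $N$ members of $\mathcal H_s$ have bit $1$. So $|\mathcal H_s|$ is stochastically dominated by the number of fair tosses needed to obtain $N$ heads.

Declare the members of $\mathcal H_1$ exceptional. For any other $t$, let $s(t)<t$ be the largest $s$ for which $[s,t)$ is not loaded, and put
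\[
r(t)=\rk[s(t)+1,t).
\]
By (L2), every interval $[s,t)$ of rank at least $r(t)$ is loaded.

\smallskip
{\it Step 1: an exponential moment.} Fix $p$ and $r$. Let $Y_{p,r}$ count the indices $q$ with $r(q)=r$ for which the interval strictly between $p$ and $q$ has rank at least $r$. We show that
\begin{equation}\label{mom}
\E\exp(\gamma Y_{p,r})\le K
\end{equation}
for some $\gamma\in(0,1)$ depending only on $N$.

The counted indices above $p$ belong to $\mathcal H_{p+1}$. If there are counted indices below $p$, let $q_0$ be the least. The others below $p$ belong to $\mathcal H_{q_0+1}$, so fewer than $N$ of them have bit $1$. Let $Q(b)$ consist of those others that have bit $0$. Then
$Y_{p,r}\le|\mathcal H_{p+1}|+|Q|+N+1$.

For a nonempty $R\subset Q(b)$, let $b^R$ be $b$ with the bits in $R$ set to $1$. Let $s'$ be the largest index with $\rk[s',p)<r$ in $b^R$. With $q_1=\min R$, property (L3) shows that $s'$ exists and $s'\ge s(q_1)+1$. Some element of $R$ is at least $s'$. Otherwise $[s',p)$ would be an unchanged subinterval of $[q_0+1,p)$, which has rank at least $r$ in $b$.

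Let $q$ be the first element of $R$ that is at least $s'$. The bits of $[s',q)$ are unchanged. Its rank is at least $r$: if $q=q_1$, because $s'\ge s(q_1)+1$, and otherwise because $s'>q_1>q_0$. Hence $[s',q)$ is loaded, and in $b^R$ the rank of the intervals starting at $s'$ drops at $q$.

There are fewer than $N$ such drops, and $b^R$ determines $s'$. So $b^R$ and one number in $\{1,\dots,N\}$ determine $q$ and $b^{R\setminus\{q\}}$. Iterating, the map $(b,R)\mapsto b^R$ is at most $N^j$-to-one on pairs with $|R|=j$. Therefore
\[
\E\binom{|Q|}{j}\le N^j,\qquad \E\Big(1+\frac1{2N}\Big)^{|Q|}\le2.
\]
The Cauchy--Schwarz inequality now gives (\ref{mom}).

\smallskip
{\it Step 2: the exceptional pairs.} Put $A=2/\gamma$. The {\it rivals} of $t$ are the indices $q\in[s(t),t)$ with $r(q)=r(t)$. Declare $t$ exceptional also if the sum of $1/\ell_q$ over its rivals exceeds $A$.

In that case, let $p$ be a rival with least $\ell_p$. There are more than $A\ell_p$ rivals. All of them, and $t$ itself, are counted by $Y_{p,r(t)}$. The number of these exceptional indices is thus at most
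\[
\sum_{p,r}Y_{p,r}\,\mathbf 1\{Y_{p,r}>A\ell_p\}\le A\sum_{p,r}\ee^{\gamma Y_{p,r}}\,\ee^{-\ell_p}.
\]
With (\ref{mom}) and $\E|\mathcal H_1|\le2N$, this proves (a).

\smallskip
{\it Step 3: the partition.} Choose $r$ uniformly from $\{1,\dots,N\}$, and mark each $t$ independently with probability $1/(2A\ell_t)$. Given $b$, go through the indices in increasing order. Make $t$ live if it is marked, $s(t)$ exists, $[s(t),t)$ contains no live index, and $r(t)=r$.

This decision uses only the bits strictly between the previous live index and $t$. That interval must be unloaded, and if it is, it determines $s(t)$ and $r(t)$. Changing live bits therefore leaves the set of live indices unchanged, and we obtain a partition into subcubes.

A non-exceptional $t$ is live whenever $r=r(t)$, $t$ is marked, and no rival is marked. This has probability at least $1/(4NA\ell_t)$.
\end{pf}

\subsection{Proof of Theorem \ref{piv}}

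The {\it type} of a pivotal coin $t$ is the triple $\xi=(J,\mathcal K,\chi_t)$. Here $J$ is the set of nodes other than $u$ that the walker can occupy just before the coin, for some values of the bits. Two nodes lie in the same class of the partition $\mathcal K$ if they have the same image under the collapses between this coin and the next one (or the end). We consider only the finitely many types that occur in some program.

Write $\xi'\preceq\xi$ if $J'\subset J$, the partition $\mathcal K'$ is equal to or coarser than $\mathcal K$, and the colorings coincide. Fixing some bits gives a new program. In it, a pivotal coin that is still live remains pivotal, and its type can only decrease.

The {\it degree} $d(\xi)$ is the least integer $k\ge0$ for which there is a constant $K$ such that
\[
\E\sum_{t\text{ pivotal of type }\xi}\ell_t^{-k}\le K(1+\Sigma)
\]
for all programs and all $\ell_t\ge1$. It is infinite if there is no such $k$. We must show that $d(\xi)\le\kappa$ for every type.

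Let $\omega(\xi)$ be the number of classes of $\mathcal K$ that meet $\Omega_0=J\cup\{u,v\}$. For a chosen $z\in\{u,v\}$, let $Z$ and $Z'$ be its classes in $\mathcal K$ and $\mathcal K'$. A maximum over the empty set is taken to be $-1$.

\begin{lem}\label{rules}
(a) If $Z$ contains $*$, then $d(\xi)=0$.

(b) $d(\xi)\le\max\{d(\xi'):\ \xi'\preceq\xi,\ |J'|\le\omega(\xi)-1\}$.

(c) If $Z\cap J\ne\emptyset$, then $d(\xi)\le1+\max\{d(\xi'):\ \xi'\preceq\xi,\ Z\cap J'=\emptyset\}$.

(d) If $Z\cap J=\emptyset$, then $d(\xi)\le1+\max\{d(\xi'):\ \xi'\preceq\xi,\ Z'\cap J\ne\emptyset\}$.
\end{lem}
\begin{pf}
(a) Whenever the walker is at $u$ before a coin with partition $\mathcal K$, it reaches $*$ before the next coin with probability at least $1/2$, and then stays there. The expected number of such occasions is at most $2$.

For the other parts, keep the coins that have partition $\mathcal K$ and before which the set of possible positions is $J\cup\{u\}$. This selection does not depend on the bits. Condition on all other bits, and renumber the kept coins. Let $\psi_t$ be the fixed map from just after kept coin $t$ to just before the next kept coin, or to the end. It is constant on classes of $\mathcal K$. Except for the last coin, it maps $\Omega_0$ into $J\cup\{u\}$.

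(b) In the conditioned program, the walker has at most $\omega(\xi)$ possible positions before each coin. One of them is $u$ if the coin is pivotal.

(c) Name the bit values so that $1$ sends $u$ to $z$. Let $f:\Omega\to\Omega$ be the map from just before coin $s$ to just before coin $t$, or to the end. Give $[s,t)$ the rank $|f(\Omega)|$. Call it loaded if $f(\Omega)$ contains $u$ and a node of $Z\cap J$.

Property (L1) is clear. Property (L2) holds because these images are nested as $s$ varies. For (L3), a coin with value $1$ followed by $\psi_t$ merges $u$ with every node of $Z\cap J$. If a live pivotal coin is preceded by a fixed unloaded interval, its new type has $Z\cap J'=\emptyset$.

(d) Read the coins in reverse order, and name the bit values so that $1$ sends $u$ to $\bar z$. Associate with coin $t$ the self-map of $\Omega_0$ given by $\psi_{t-1}$ followed by the coin. Here $\psi_0$ is the constant map to the position of the walker before the first kept coin. For the interval of coins $t+1,\dots,s$, let $f$ be the composite of these maps in their original order. Its rank is $|f(\Omega_0)|$. Call it loaded if $f(z)\notin f(\Omega_0\setminus\{z\})$.

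With $|\Omega_0|$ in place of $N$, property (L1) is again clear. Property (L2) holds because the partitions of $\Omega_0$ into fibers of $f$ are nested as $s$ varies. If coin $t$ has value $1$, its map takes values in $J\cup\{\bar z\}$, which does not contain $z$. This gives (L3). Suppose a live pivotal coin is followed by a fixed unloaded interval. That interval merges $z$ with another node of $\Omega_0$. The node is not $\bar z$, since the coin is pivotal, so $Z'\cap J\ne\emptyset$.

In both (c) and (d), call the types in the maximum {\it successors}. If there are none, every pivotal coin of type $\xi$ is exceptional in Lemma \ref{thin}, and $d(\xi)=0$. Otherwise, suppose all successors have degree at most $k-1$. Lemma \ref{thin} gives
\[
\E\sum_{t\text{ pivotal of type }\xi}\ell_t^{-k}
\le K(1+\Sigma)+K\,\E\sum_{\substack{t\text{ live and pivotal,}\\ \text{of a successor type}}}\ell_t^{-(k-1)}.
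\]
Given the partition and the subcube, the live bits are independent and fair. The last expectation is therefore at most $K(1+\Sigma)$.
\end{pf}

For $z\in D\subset\Omega$, define
\[
h_{z,D}(\xi)=2\,\#\{\text{classes other than $Z$ that meet }J\cap D\}+\mathbf 1\{Z\cap J\cap D\ne\emptyset\}.
\]
This does not increase when $J$ shrinks or $\mathcal K$ becomes coarser.

\begin{lem}\label{pot}
Let $h=h_{z,D}$ and let $\sigma\ge0$ be an integer. Suppose $d(\xi')\le h(\xi')+\sigma-1$ for every $\xi'\preceq\xi$ with $Z'\not\subset D$. Then $d(\xi)\le h(\xi)+\sigma$.
\end{lem}
\begin{pf}
Use induction on $h(\xi)$; the hypothesis passes to all smaller types. We may assume $Z\subset D$. If $Z\cap J\ne\emptyset$, every successor in Lemma \ref{rules}(c) has $h(\xi')\le h(\xi)-1$.

If $Z\cap J=\emptyset$, consider a successor in Lemma \ref{rules}(d). Either $Z'\not\subset D$ and the hypothesis applies, or $Z'$ has absorbed a class that meets $J\cap D$, so that $h(\xi')\le h(\xi)-2+1$. In all cases the successors have degree at most $h(\xi)+\sigma-1$.
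\end{pf}

\begin{lem}\label{width}
Every type satisfies $d(\xi)\le\omega(\xi)-2$.
\end{lem}
\begin{pf}
Put $\omega=\omega(\xi)$. By Lemma \ref{rules}(b), it suffices to bound $d(\xi')$ for $\xi'\preceq\xi$ with $|J'|\le\omega-1$. For $z=u,v$, let $D_z$ be the set of nodes with the color of $z$. Classes are monochromatic, so Lemma \ref{pot} applies with $\sigma=0$ and gives $d(\xi')\le h_{z,D_z}(\xi')$.

Suppose $J'$ meets $i$ of the two classes of $u$ and $v$, and $j$ further classes. Then $j\le\omega-2$ and $i+j\le\omega-1$. Hence
\[
2d(\xi')\le h_{u,D_u}(\xi')+h_{v,D_v}(\xi')=2j+i\le2\omega-3,
\]
and $d(\xi')\le\omega-2$ because it is an integer.
\end{pf}

We can now finish the proof. If $v=*$, every type has degree $0$ by Lemma \ref{rules}(a). Otherwise Lemma \ref{width} gives $d(\xi)\le N-2$. It remains to show that $d(\xi)\le\lambda_z+\sigma_z$ when $z$ heads a tail.

Take $D=\{p_1,\dots,p_a\}$ and $h=h_{z,D}$. Since $u\notin J$, we have $h\le\lambda_z$. By Lemma \ref{pot}, it is enough to prove
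\begin{equation}\label{open}
d(\xi)\le h(\xi)+\sigma_z-1\qquad\text{for every type with }Z\not\subset D.
\end{equation}
Place a token on every node and follow the word that defines $\mathcal K$. The token from $z$ merges with one from outside $D$, but not with the one from $\bar z$.

If $\sigma_z=0$, the reduced network is a path, with $*$ at the far end if present. Collapses preserve the order on a path, so there is no such type.

Let $\sigma_z\ge1$. If the token from $z$ or $\bar z$ reaches $*$, then (\ref{open}) follows from Lemma \ref{rules}(a). Suppose neither does. As long as the token from $\bar z$ stays on $p_1,\dots,p_L$, the token from $z$ is strictly before it. Every token from outside $D$ that is on the path is at or beyond it. The required merger therefore cannot occur until the token from $\bar z$ leaves the path.

So $L<m$, and that token at some moment leaves from $p_L$ for the first time. Immediately afterwards, no token from outside $D$ is on the path. These tokens then occupy at most $N-L$ nodes, so at most $N-L$ classes meet $\Omega\setminus D$. They include the classes of $z$ and $\bar z$. At most $h(\xi)/2$ other classes meet $J$. By Lemma \ref{width},
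\[
d(\xi)\le N-L+h(\xi)/2-2\le h(\xi)+\sigma_z-1.
\]
This proves (\ref{open}) and Theorem \ref{piv}. \hfill$\square$

\subsection{Sufficiency in Theorem \ref{main}}

Assume (\ref{test}). The weights of $e$ in the two networks also satisfy (\ref{test}), so we may call them $w$ and $w'$. On $\{\rho>c\}$ we have $g_\kappa(\rho/c)\ge1/\ee$, so both weights are integrable there. By Lemma \ref{close}, we may set them to zero on this set. By Lemma \ref{reduce}, it suffices to compare the reduced networks of $C$.

For $0\le\theta\le1$, give $e$ the weight $w_\theta=w^{1-\theta}(w')^\theta$, taken as zero where both vanish. Then $w_\theta\le w+w'$ and $|\partial_\theta w_\theta|=\rho w_\theta$. Fix $t_0<t_1$, a node $i$ and a coloring $F$. Put $x(t)=\Phi_\theta(t,t_0)F$ and $E=\{t\in[t_0,t_1]:\rho(t)>0\}$. Variation of constants gives
\begin{equation}\label{der}
\big|\partial_\theta\big(\Phi_\theta(t_1,t_0)F\big)_i\big|
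\le\int_E\rho(t)\,w_\theta(t)\,\Phi_\theta(t_1,t)_{iu}\,|x_v(t)-x_u(t)|\,dt.
\end{equation}

In the graphical representation, generate the points of $e$ in $E$ by taking a Poisson process of intensity $2w_\theta$ and placing a fair coin at each point. Given all point locations, this is a program, read from $t_1$ down to $t_0$. Let $P(t)$ be the probability that a coin inserted at time $t$ is pivotal. The processes before and after $t$ are independent, so
\[
P(t)\ge\Phi_\theta(t_1,t)_{iu}\,|x_v(t)-x_u(t)|.
\]
For any measurable $\ell:E\to[1,\infty)$, Theorem \ref{piv} and the Mecke formula for Poisson processes \cite{lp} give
\[
2\int_Ew_\theta\,\ell^{-\kappa}P\,dt\le K\Big(1+2\int_Ew_\theta\,\ee^{-\ell}\,dt\Big).
\]
If $\kappa\ge1$, take $\ell=(c/\rho)^{1/\kappa}$. Then $\rho=c\,\ell^{-\kappa}$ and $\ee^{-\ell}=g_\kappa(\rho/c)$. If $\kappa=0$, let a constant $\ell$ tend to infinity and use $\rho\le c$. In both cases, the right side of (\ref{der}) is at most
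\[
Kc\Big(1+\int_0^\infty(w+w')\,g_\kappa(\rho/c)\,dt\Big).
\]

Thus the rows of $\Phi_\theta(t_1,t_0)$ are Lipschitz in $\theta$ for the total variation distance, uniformly in $t_0$ and $t_1$. Pass from $\theta=0$ to $\theta=1$ in finitely many steps, each small enough for Lemma \ref{close}. Agreement is unchanged at each step, which completes the proof of Theorem \ref{main}. \hfill$\square$

\section{Discussions}

\subsection{Relation to Balance Conditions and the Coin Problem}

The persistent graph, arc balance \cite{sj} and cut-balance \cite{ht} are all preserved when the weights are multiplied by factors bounded above and away from zero. Theorem \ref{main} shows that agreement always has this invariance on an arc exactly when the arc is free or has order zero. On any other arc, even a factor tending to $1$ can change the outcome. A necessary and sufficient condition for agreement over $\G$ must therefore detect such changes, and (\ref{test}) identifies those that it may always ignore.

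With $\ell_t=1+\log T$, Theorem \ref{piv} bounds the expected number of pivotal coins by $O((\log T)^{\kappa(e)})$. The exponent $N-2$ in such a bound is due to Steinberger \cite{st}, for general branching programs of width $N$. Theorem \ref{piv} adds two things for the programs that arise from networks. It gives the smaller exponents on tails, which can be independent of $N$. It also permits arbitrary $\ell_t$, which is what makes the test (\ref{test}) exact. The encoding in Step 1 of Lemma \ref{thin} is in the spirit of Razborov's proof of the switching lemma; see \cite{beame}.

\subsection{Discrete-time vs. Continuous-time}

An asynchronous update $x_i\leftarrow x_i+\alpha(x_j-x_i)$, with $0\le\alpha<1$, is the time-one map of (\ref{model}) with the single weight $-\log(1-\alpha)$. The sufficiency part of Theorem \ref{main} therefore applies, in terms of these weights, to discrete-time systems that use one arc per step.

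With simultaneous updates, two tokens can exchange places along an edge. The argument for (\ref{open}) then fails, and we make no claim about the orders of arcs in that model.

\section{Conclusions}

Without a balance condition, a rooted persistent graph need not decide whether a continuous-time network agrees. It does decide which changes of weight can affect the answer. Each arc is free or has an explicit order, determined by the size of its component, the ports, and the position of the arc on a tail. The order turns the integrability test for persistence into an exact test for interchangeability of two weight functions.

\end{document}
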